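# Skipping Early Iterations Can Make CFR Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers based on counterfactual regret minimization (CFR) often leave the early iterations out of the average strategy. Li et al. (2019) bound the exploitability of this skipping mechanism, but their bound does not tend to zero when a fixed fraction of the iterations is skipped. We ask whether this error floor is real. For their instant-update method, we remove it. For the original CFR, we prove that it is real. There is a single zero-sum game with six information sets on which CFR, run from zero regrets with simultaneous updates, fails to approach equilibrium when any fixed positive fraction of the iterations is skipped. Linear and quadratic averaging fail on the same game, and the ordinary average strategy has no limit. We also prove that a skipping schedule is safe for CFR in all games if and only if the skipped fraction tends to zero.

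## 1. Introduction

Imperfect information games model decisions made without full knowledge of the opponent's situation. Large two-player zero-sum instances, such as poker, are now solved to high accuracy. The standard tool is CFR (Zinkevich et al., 2007), which runs regret matching (Hart & Mas-Colell, 2000) at every information set. Its guarantee concerns the average of all the strategies it has played. Early strategies are poor, so solvers usually give them less weight or none.

Several such schemes are in use. Tammelin (2014) introduces CFR+, which resets negative regrets to zero and uses a delayed, linearly weighted average. Tammelin et al. (2015) prove a tracking-regret bound for the reset rule and justify the linear weights, with a correction by Burch et al. (2019). Brown & Sandholm (2019) discount the regrets together with the average. DeepStack (Moravčík et al., 2017) omits early iterations from its average.

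Li et al. (2019) analyze skipping for their instant CFR (ICFR). When a fraction $E$ of the iterations is skipped, their bound contains the term $2LE/(1-E)$, where $L$ is the scale of the payoffs. Their skipping argument uses only a regret bound, so it applies to CFR as well. It leaves open whether, for example, the average of the second half of a run approaches equilibrium.

The known divergence results concern the last iterate (Lee et al., 2021; Cai et al., 2025; Nguyen et al., 2026), and a cycling last iterate is compatible with convergent averages over long windows. An adversary who chooses the utilities can defeat regret matching on the second half of a run by first driving the regret of one action far below zero. In self-play on a fixed game, CFR would have to do this to itself at arbitrarily large time scales. We know of no earlier result that decides whether it can.

In this paper, we show that it can. We construct one game on which every fixed skipping fraction fails, as does averaging with weights $t^\gamma$ for every $\gamma>0$ (Theorem 1). We then determine exactly which skipping schedules are safe for CFR (Theorem 2). Finally, we prove that ICFR, like CFR+, may skip almost all of its iterations (Theorem 3).

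## 2. Background and Notation

### 2.1. Notations in Extensive-Form Games

We consider finite two-player zero-sum games with perfect recall. Player 0 receives $u_0=u$ and player 1 receives $u_1=-u$. The information sets of player $i$ form $\mathcal I_i$, and $\mathcal I=\mathcal I_0\cup\mathcal I_1$. The largest number of actions at an information set is $|A|$, and $L$ is the difference between the largest and smallest payoffs.

We write $\pi_i^\sigma(I)$ for the product of player $i$'s own action probabilities on the way to $I$. The numbers $\pi_i^\sigma(I)\sigma_i(a|I)$ form her **realization plan**, in which the expected payoff is affine. The **exploitability** of a profile is
$$\epsilon(\sigma)=\tfrac12\Big(\max_{\sigma_0'}u(\sigma_0',\sigma_1)-\min_{\sigma_1'}u(\sigma_0,\sigma_1')\Big).$$

### 2.2. Definition of CFR and the Skipping Mechanism

Let $s^t(I,a)$ be the counterfactual value of action $a$ at $I$ under the profile $\sigma^t$. CFR starts from $R^0=0$ and sets
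$$q^t(I,a)=s^t(I,a)-\sum_{a'}\sigma^t(a'|I)\,s^t(I,a'),\qquad R^t=R^{t-1}+q^t.$$
The strategy $\sigma^{t+1}(I)$ is proportional to $[R^t(I)]^+$, and is uniform if this vector is zero. Updates are **simultaneous** throughout the paper. "Time $t$" means just after iteration $t$.

Fix an information set and call $r_t=\|[R^t]^+\|_2$ its **norm**. Since $q^t$ is orthogonal to $[R^{t-1}]^+$, we have the known inequalities (see, e.g., Zhang et al., 2025)
$$r_{t-1}^2\le\langle [R^t]^+,[R^{t-1}]^+\rangle,\qquad r_{t-1}^2\le r_t^2\le r_{t-1}^2+\|q^t\|_2^2. \tag{1}$$

For $0\le T_s<T$, the **skipped average** is
$$\bar\sigma_i^{T_s:T}(a|I)=\frac{\sum_{t=T_s+1}^T\pi_i^{\sigma^t}(I)\,\sigma_i^t(a|I)}{\sum_{t=T_s+1}^T\pi_i^{\sigma^t}(I)}.$$
Its realization plan is the mean of the plans in the window. The **$t^\gamma$-weighted average** takes $T_s=0$ and multiplies the $t$-th term of both sums by $t^\gamma$. A schedule $T\mapsto T_s$ is **safe** if $\epsilon(\bar\sigma^{T_s:T})\to0$ in every game.

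## 3. Construction and Theory

We first define a family of games. Next we analyze a matching pennies component, which serves as a clock. We then use the clock to make one strategy reverse at prescribed times, and deduce the divergence theorem.

### 3.1. The Game

Chance deals player 0 one of the cards $X,W$ and player 1 one of the cards $Y,M,V$, independently and uniformly. Neither player sees the other's card or actions.

- At $X,Y,M,V$ the player chooses a sign $\pm1$. The mean signs are $x,y,m,v$.
- At $W$ player 0 chooses $\mathsf o$, $\mathsf a$ or $\mathsf b$. The last two have probabilities $a$ and $b$.
- After $\mathsf a$ she chooses *continue* or *trap* at a sixth information set $J$. Let $c=a\cdot\sigma(\text{trap}|J)$.

Put $\mu=1/10$. The expected payoff in the game $G_\theta$ is
$$u=xy+a(y+m-\mu)+b(y-m-\mu)+\Lambda(1+x)(1-v)-c\,(6\Lambda y+6m+2\theta v). \tag{2}$$
Each monomial involves at most one card of each player. It is realized by paying six times its value on one deal containing those cards. The constant $\Lambda\ge1$ is fixed in Lemma 2, and $\theta>3\Lambda+3$ is a parameter. The last two terms of (2) serve only to set the initial regrets.

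**Lemma 1** *Every profile of $G_\theta$ satisfies $\epsilon(\sigma)\ge(|m|-\mu)/2$. Under CFR the following hold.*

*(a) At time 1, the regrets of $(+1,-1)$ at $X,Y,M$ are $(1,-1)$ multiplied by $\Lambda$, $\Lambda-\frac23$ and $1$, respectively.*

*(b) For $t\ge2$ we have $v_t=1$ and $c_t=0$. Also $a_2=b_2=0$.*

*(c) At time 2, the regrets at $W$ are $R_{\mathsf o}=2\mu/3$, $R_{\mathsf a}=-\theta-3\Lambda-1-4\mu/3$ and $R_{\mathsf b}=-4\mu/3$. For $t\ge3$, these actions have values $0$, $y_t+m_t-\mu$ and $y_t-m_t-\mu$.*

**Proof** Player 1 ensures $u\le0$ with $y=m=0$ and $v=1$. Player 0 obtains $|m|-\mu$ with $x=-1$, $c=0$ and the better of $\mathsf a,\mathsf b$. This proves the first claim.

In iteration 1 all mean signs vanish, $a=b=1/3$ and $c=1/6$. Substitution gives (a), zero regrets at $J$, and regrets $(2\mu/3,-\mu/3,-\mu/3)$ at $W$. At $V$, the sign $+1$ is strictly better in iteration 1 and weakly better afterwards, so $v_t=1$ for $t\ge2$. From then on *trap* is strictly worse than *continue*. Thus $J$ is uniform in iteration 2 and plays *continue* afterwards. Iteration 2 has $x=y=m=v=1$ and plays $\mathsf o$, which gives (b) and (c). ■

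The idea of the construction is as follows. While player 0 plays $\mathsf o$, the strategy at $M$ is frozen. If $m>\mu$, then $\mathsf a$ is profitable on average, but CFR ignores it until its negative regret has been repaid. Meanwhile the regret of $\mathsf b$ falls. When $\mathsf a$ is finally played, it pushes $m$ down. If this happens while $y=1$, it pushes $m$ across the whole equilibrium interval $[-\mu,\mu]$, and $\mathsf a$ and $\mathsf b$ exchange roles. We will choose $\theta$ so that such reversals never stop.

### 3.2. Theoretical Analysis of the Clock

Consider an information set with actions $\pm1$, mean sign $x$ and norm $r>0$. Its **slope** $g$ is half the value of $+1$ minus half the value of $-1$. One iteration adds $g(\pm1-x)$ to $R_\pm$, so $\|q\|_2^2=2g^2(1+x^2)$. Put
$$C=(R_++R_-)/2,\qquad D=(R_+-R_-)/2.$$
One iteration adds $-gx$ to $C$ and $g$ to $D$.

Call the state **mixed** if both regrets are positive, and **pure** otherwise. Direct calculation gives
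$$\begin{aligned}\text{mixed:}&\quad C>r/2>|D|,\qquad 1+x^2=(1-2D^2/r^2)^{-1};\\ \text{pure:}&\quad r=C+|D|,\qquad |D|\ge r/2,\qquad x=\operatorname{sign}D.\end{aligned} \tag{3}$$
A step between mixed states adds exactly $\|q\|_2^2$ to $r^2$. In a pure state, the regret of the played action does not change. The next state is therefore mixed, or pure with the same sign and norm.

Define
$$\lambda=\int_{-1/2}^{1/2}\frac{d\xi}{1-2\xi^2}=\sqrt2\,\ln(1+\sqrt2)\in(1,2).$$

**Lemma 2** *There is a constant $\Lambda$ with the following property. Start $X,Y$ as in Lemma 1(a). For $t\ge2$ give them slopes $y_t$ and $-(x_t+e_t)$, where $e_t\in[0,1]$ and $e_2+\dots+e_t\le t^{1/4}$. Let $D(t)$ be the linear interpolation of $D^X_t$ for $t\ge1$.*

*The zeros $z_1<z_2<\cdots$ of $D$ are sign changes at least 1 apart, downward for odd $j$ and upward for even $j$. Moreover, uniformly in $(e_t)$:*

*(a) $z_j=2\lambda j^2+O(j^{3/2})$, $\;z_{j+1}-z_j=4\lambda j+O(\sqrt j)$, and $D(t)=O(\sqrt t)$.*

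*(b) For large $j$, $y_t=(-1)^j$ whenever $|t-z_j|\le j/2$.*

*(c) For large $j$, $D(t)\le\frac38|t-z_j|$ for all $t\le z_j$ if $j$ is even, and for all $t\ge z_j$ if $j$ is odd.*

The proof counts rotations, in the spirit of the analysis of gradient descent by Bailey & Piliouras (2019).

**Proof** We divide time into turns. Turn $i$ starts at a time $n_i$ when both states are pure, with $n_0=1$. Its *mover* is $Y$ if the signs agree and $X$ otherwise. The other information set is the *waiter*. The turn ends when the mover first becomes pure with the opposite sign.

Write $\rho=\Lambda+i$. We show by induction that $n_i\le10\rho^2$ and that both states at time $n_i$ are pure, with norms in $[\rho/3,2\rho]$. This holds for $i=0$. Implied constants in the induction are absolute, and $\Lambda$ is taken sufficiently large.

Consider the first $10\rho$ iterations of turn $i$, or the whole turn if it is shorter. The sum of all $e_t$ so far is $O(\sqrt\rho)$, so
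$$C_t^X+C_t^Y=\sum_{t'=2}^t e_{t'}y_{t'}=O(\sqrt\rho). \tag{4}$$

Suppose the waiter first becomes mixed at time $t$. The regret of its unused action cannot rise while the mover plays its old pure action. Hence the mover was mixed at time $t-1$. By (3), $C^X_t+C^Y_t>\rho/3-2$, contradicting (4). So the waiter stays pure, and the mover's $D$ moves monotonically, in steps of length $1$ or $1\pm e_t$.

Let $r$ and $r'$ be the initial norms of the mover and the waiter. By (3) and (4), at the start of the turn
$$|D^{\rm mover}|=r+r'-|D^{\rm waiter}|+O(\sqrt\rho).$$
By (1), the mover's norm remains $r+O(1)$. Each regret changes by at most 4 per step, so the mover enters and leaves the mixed states at $|D|=r/2+O(1)$, on opposite sides of zero. The turn therefore ends within $5\rho+O(\sqrt\rho)<10\rho$ iterations.

For $i\ge1$ the waiter has just become pure, so initially $|D^{\rm waiter}|=r'/2+O(1)$. Hence
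$$n_{i+1}-n_i=\tfrac32r+\tfrac12r'+O(\sqrt\rho). \tag{5}$$

The entry and exit steps add $O(1)$ to the mover's squared norm. For the steps between them we use (3) and $g^2=|g|+O(e_t)$. Comparing the sum with an integral, the total increase is
$$2\int_{-r/2}^{r/2}\frac{d\xi}{1-2\xi^2/r^2}+O(\sqrt\rho)=2\lambda r+O(\sqrt\rho).$$
Thus the mover's norm grows by $\lambda+O(\rho^{-1/2})\in[1,2]$, while the waiter's norm is unchanged. Movers alternate, so both norms at time $n_{i+1}$ lie in $[\Lambda-1+i/2,\ \Lambda+2i+2]$. Also $n_{i+1}\le10(\rho+1)^2$. This completes the induction.

Now fix $\Lambda$. Summing the increments, both norms in turn $i$ equal $\lambda i/2+O(\sqrt i)$. By (5), the turn lasts $\lambda i+O(\sqrt i)$ iterations.

The function $D$ has no zero in an even turn, where $X$ waits. It has exactly one zero $z_j$ in turn $2j-1$, during which $y_t=(-1)^j$. That turn starts $\frac32\lambda j+O(\sqrt j)$ before $z_j$ and ends $\frac12\lambda j+O(\sqrt j)$ after it. Since $\lambda>1$ and $D$ is 1-Lipschitz, (a) and (b) follow.

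For (c), note that $D\le0$ between $z_j$ and the adjacent zero on the relevant side. If $j$ is even and $t<z_{j-1}$, then (a) and the Lipschitz bound give
$$|D(t)|\le2\lambda j+O(\sqrt j),\qquad |t-z_j|\ge|D(t)|+4\lambda j-O(\sqrt j).$$
If $j$ is odd and $t\in[z_l,z_{l+1}]$ with $l>j$, the same estimates hold with $l$ in place of $j$ on the right-hand sides. In both cases $|D(t)|/|t-z_j|\le1/3+o(1)$. ■

### 3.3. Prescribing the Reversals

Under CFR, the slopes at $X,Y,M$ for $t\ge2$ are $y_t$, $-(x_t+a_t+b_t)$ and $b_t-a_t$. To apply Lemma 2 for every $\theta$, we study a **capped process**. It differs from CFR only in that the slope at $Y$ is $-(x_t+e_t)$, where
$$e_t=\min\Big\{a_t+b_t,\ t^{1/4}-\sum_{t'=2}^{t-1}e_{t'}\Big\}.$$
For the parameter we finally select, the cap will never bind.

Define
$$P(t)=\sum_{t'=2}^t(a_{t'}+b_{t'}),\qquad S(t)=\sum_{t'=1}^t m_{t'}.$$
We extend these sequences, the regrets and $m_t$ to real times by linear interpolation.

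By (1), the norms at $X,Y,M,W$ stay positive. Hence the capped process depends continuously on $\theta$ over every bounded time interval. Each $z_j$ is also continuous in $\theta$, because the zeros of $D$ are sign changes at least 1 apart.

**Lemma 3** *In the capped process, each regret at $W$ changes by at most 5 per iteration after time 2. For integers $t\ge2$,*
$$\begin{aligned}R_{\mathsf a}(t)&=D(t)+S(t)-\mu t-\theta+O(1+P(t)),\\ R_{\mathsf b}(t)&=D(t)-S(t)-\mu t+O(1+P(t)),\end{aligned} \tag{6}$$
$$\max\{R_{\mathsf a}(t),R_{\mathsf b}(t)\}\le6+10P(t),\qquad r_t^M\le\sqrt{1+4P(t)}. \tag{7}$$
*The implied constants do not depend on $\theta$.*

**Proof** For $t\ge3$ the action values at $W$ have absolute value at most $2.1$. The value of the current strategy at $W$ is therefore at most $2.1(a_t+b_t)$ in absolute value. Together with Lemma 1(c), this gives the first claim, equation (6), and $R_{\mathsf o}(t)\le1+3P(t)$.

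Let $H_t=\max\{R_{\mathsf a}(t),R_{\mathsf b}(t)\}$, so that $H_2<0$. If $H_{t-1}\le[R_{\mathsf o}(t-1)]^+$, then $H_t\le6+3P(t)$. Otherwise $a_t+b_t\ge1/2$, and $H_t\le H_{t-1}+10(a_t+b_t)$. Induction gives the first part of (7). The second follows from (1), since $\|q^t\|_2^2\le4(a_t+b_t)$ at $M$. ■

Call a real sequence $1=\tau_0<\tau_1<\cdots$ **admissible** if every ratio $\tau_k/\tau_{k-1}$ lies in $[4/3,7/5]$.

**Lemma 4** *For every admissible sequence there is a $\theta$ such that CFR on $G_\theta$ satisfies the following as $k\to\infty$.*

*(a) There are integers $t_k=(1+o(1))\tau_k$ with $(-1)^kS(t_k)=\mu t_k+O(\sqrt{t_k})$.*

*(b) $(-1)^km_t\ge1/2$ for $(1+o(1))\tau_{k-1}\le t\le(1-o(1))\tau_k$.*

We use the nested-interval method of one-dimensional dynamics (Li & Yorke, 1975). It rests on an elementary fact: if the continuous image of a compact interval contains a compact interval $K$, then some compact subinterval has image exactly $K$.

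**Proof** We work with the capped process. Take a large even $k_0$ and define, for $k\ge k_0$,
$$\theta_0=\tfrac9{55}\tau_{k_0},\qquad \hat\tau_k=\tau_k-5\theta_0,\qquad \delta_k=\tau_k^{7/8}.$$
Then $0.9\,\hat\tau_{k_0}=\theta_0$ and $\hat\tau_k\ge\frac2{11}\tau_k$. Let $j_k$ be an even integer nearest to $\sqrt{\hat\tau_k/(2\lambda)}$. Put $z_k^\uparrow=z_{j_k}$ and $z_k^\downarrow=z_{j_k+1}$, and set $z^\downarrow_{k_0-1}=2$. By Lemma 2(a),
$$z_k^\uparrow,\ z_k^\downarrow=\hat\tau_k+O(\tau_k^{3/4})\qquad(k\ge k_0). \tag{8}$$
During the construction, implied constants are independent of $k$, $k_0$ and $\theta$.

The *active* action of stage $k$ is $\mathsf a$ for even $k$ and $\mathsf b$ for odd $k$. We construct nested compact intervals $\Theta_{k_0}\supseteq\Theta_{k_0+1}\supseteq\cdots$, within $O(\delta_{k_0})$ of $\theta_0$, with these properties on $\Theta_k$:

- **(P1)** Both $R_{\mathsf a}$ and $R_{\mathsf b}$ are negative within distance 3 of $z_k^\downarrow$. At $z_k^\downarrow$, the regret of the active action has absolute value $O(\delta_k)$.
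- **(P2)** $\sqrt{1+4P(z_k^\downarrow)}\le8k+1$.
- **(P3)** The map $\theta\mapsto(-1)^{k+1}m(z_k^\downarrow)$ has image exactly $[1/2,4/5]$.
- **(P4)** $P$ and $m$ are constant on $[z_{k-1}^\downarrow,\ \hat\tau_k-3\delta_k]$.

We describe an even stage. An odd stage is identical after exchanging $\mathsf a$ with $\mathsf b$ and $m$ with $-m$.

Put $h=z^\downarrow_{k-1}$ and $m^*=m(h)\in[1/2,1]$. From time $h$ until $R_{\mathsf a}$ or $R_{\mathsf b}$ becomes positive, only $\mathsf o$ is played and $m$ stays at $m^*$. During this period,
$$R_{\mathsf a}(t)=F+(m^*-\mu)(t-\hat\tau_k)+D(t),\qquad R_{\mathsf b}(t)\le-\tfrac1{10}(t-h), \tag{9}$$
where
$$F=R_{\mathsf a}(h)-D(h)+(m^*-\mu)(\hat\tau_k-h)$$
is continuous in $\theta$. To check the inequality in (9), write
$$R_{\mathsf b}(t)=R_{\mathsf b}(h)+D(t)-D(h)-(m^*+\mu)(t-h).$$
For $k>k_0$, apply Lemma 2(c). For $k=k_0$, use $m^*=1$ and the Lipschitz bound on $D$.

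*Step 1: approximate timing.* If $k=k_0$, then $F=\theta_0-\theta+O(1)$. If $k>k_0$, add the two equations in (6) and use (8), (P1) and (P2) for stage $k-1$. This gives $R_{\mathsf a}(h)=-\tau_{k-1}/5+O(\delta_k)$, so
$$F=-\tfrac15\tau_{k-1}+(m^*-\mu)(\tau_k-\tau_{k-1})+O(\delta_k).$$
When $m^*=1/2$, we have $F\le-\tau_{k-1}/25+O(\delta_k)$. When $m^*=4/5$, we have $F\ge\tau_{k-1}/30-O(\delta_k)$. Both values occur by (P3).

In either case there is a compact interval $\Theta'$ on which $F$ has image $[-\delta_k,\delta_k]$, with $\Theta'\subseteq\Theta_{k-1}$ if $k>k_0$.

On $\Theta'$, the expression for $R_{\mathsf a}$ in (9) is negative up to time $\hat\tau_k-3\delta_k$, because $m^*-\mu\ge0.4$ and $D=O(\sqrt{\tau_k})$. This proves (P4). At that time $|R_{\mathsf a}|=O(\delta_k)$ and $R_{\mathsf b}\le-\tau_k/100$.

Only $O(\delta_k)$ iterations remain until $z_k^\downarrow+3$. Throughout them $|R_{\mathsf a}|=O(\delta_k)$ and $R_{\mathsf b}<0$. The slope at $M$ is therefore $-a_t\le0$ during the whole stage, so $m$ is nonincreasing.

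*Step 2: a bound on the total play.* Define the continuous function $f(\theta)=m(z_k^\downarrow)$ on $\Theta'$, and let $N=\lfloor z_k^\downarrow\rfloor-1$. Suppose $f(\theta)\ge-4/5$.

Then $m_{N+1}>-1$, so $D^M_N\ge-r^M_N/2$ by (3). At time $h$, the state of $M$ is mixed or equals $(1,-1)$, so $D^M\le r^M$ there. Using (7),
$$P(N)-P(h)=D^M_h-D^M_N\le2r^M_N\le2\sqrt{1+4P(N)}.$$
Writing $\zeta=\sqrt{1+4P}$, this says $\zeta(N)^2\le\zeta(h)^2+8\zeta(N)$. Hence $\zeta(N)\le\zeta(h)+8\le8k+1$. By (7),
$$P(N)=O(k^2),\qquad R_{\mathsf a}(t)\le O(k^2)\quad\text{for }2\le t\le N. \tag{10}$$

*Step 3: a complete reversal.* By (8), the continuous function $F+(m^*-\mu)(z_k^\uparrow-\hat\tau_k)$ takes both signs on $\Theta'$. Let $\theta^*$ be a zero. For this parameter, the expression for $R_{\mathsf a}(t)$ in (9) becomes
$$D(t)-(m^*-\mu)(z_k^\uparrow-t).$$
By Lemma 2(c) and $m^*-\mu>3/8$, it is nonpositive for $t\le z_k^\uparrow$. So (9) remains valid until $z_k^\uparrow$, and $R_{\mathsf a}(z_k^\uparrow)=0$.

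Suppose $f(\theta^*)\ge-4/5$. By Lemma 2(b), the next $j_k/2-O(1)$ iterations have $y_t=1$. In each of them $\mathsf a$ has value at least $1-\frac45-\mu=\frac1{10}$. Hence $R_{\mathsf a}$ reaches at least $j_k/20-O(1+P(N))$ before time $N$. Since $j_k$ grows exponentially in $k$, this contradicts (10). Therefore $f(\theta^*)<-4/5$.

*Step 4: the next interval.* At a parameter with $F=-\delta_k$, equations (8) and (9) show that $R_{\mathsf a}$ stays negative until $z_k^\downarrow+1$. There $f=m^*\ge1/2$. Together with Step 3, this gives a compact interval $\Theta_k\subseteq\Theta'$ on which $f$ has image $[-4/5,-1/2]$. This is (P3).

Step 2 applies on $\Theta_k$. The $j_k/2-O(1)$ iterations before $N$ have $y_t=-1$, so $\mathsf a$ has value at most $-\mu$ in each. By (10),
$$R_{\mathsf a}(N)\le O(k^2)-j_k/20<-100.$$
With Step 1, this proves (P1). It also gives $P(z_k^\downarrow)=P(N)$, which proves (P2).

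*Step 5: removing the cap.* Choose $\theta\in\bigcap_k\Theta_k$. By (P2) and (P4), $P$ vanishes until $\hat\tau_{k_0}-3\delta_{k_0}$, and it is $O(k^2)$ on $[\hat\tau_k-3\delta_k,\ \hat\tau_{k+1}-3\delta_{k+1}]$. Since $k_0$ is large, $P(t)\le t^{1/4}$ for all $t$. The cap never binds, so this trajectory is exactly that of CFR.

Now $\theta$ and $\theta_0$ are fixed, so $\hat\tau_k/\tau_k\to1$. Claim (b) follows from (P3) and (P4). For (a), let $t_k$ be the first integer time in stage $k$ at which the active action has positive regret. It exists because $m$ changes, and it lies in $[\hat\tau_k-3\delta_k,\ z_k^\downarrow]$. That regret is at most 5, so (6) gives the claim. ■

### 3.4. Divergence of the Skipped Average

Let $d(t)=\min_k|t-\tau_k|$. For $t\in[\tau_{k-1},\tau_k]$, Lemma 4 and $|m_t|\le1$ give
$$-\mu\tau_{k-1}+\tfrac12(t-\tau_{k-1})-o(t)\ \le\ (-1)^kS(t)\ \le\ \mu\tau_k-\tfrac12(\tau_k-t)+o(t).$$
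Consequently
$$\mu t-|S(t)|\ge\tfrac25d(t)-o(t). \tag{11}$$
Player 1's own reach probability at $M$ is 1, so the skipped average has mean sign $(S(T)-S(T_s))/(T-T_s)$ there. Lemma 1 then gives
$$\epsilon(\bar\sigma^{T_s:T})\ge\frac{\big(|S(T)|-\mu T\big)+\big(\mu T_s-|S(T_s)|\big)}{2(T-T_s)}. \tag{12}$$
Also, a window contained in one interval of Lemma 4(b) has exploitability at least $1/5$.

**Theorem 1** *There is a single game $G_\theta$ on which CFR has all of the following properties.*

*(a) For every $E\in(0,1)$ and $\alpha\in(\frac12,1]$, the schedule $T_s=\lfloor ET^\alpha\rfloor$ satisfies*
$$\epsilon(\bar\sigma^{T_s:T})\ge\frac{T_s}{1000\,T}\quad\text{for infinitely many }T.$$
*In particular, if a fixed positive fraction is skipped, the exploitability does not tend to zero.*

*(b) For every $\gamma>0$, the exploitability of the $t^\gamma$-weighted average does not tend to zero.*

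*(c) The ordinary average $\bar\sigma^{0:T}$ has no limit.*

**Proof** Let $\tau_k/\tau_{k-1}$ be $7/5$ when $k$ is a perfect square and $4/3$ otherwise. Take $\theta$ from Lemma 4. Claim (c) holds because $S(t_k)/t_k=(-1)^k\mu+o(1)$.

For (a), first suppose $\alpha=1$ and $E>0.9$. For large $k$ and $T=\lfloor0.9\tau_k\rfloor$, the window lies in an interval of Lemma 4(b), which suffices.

In the remaining cases, $\phi(T)=ET^\alpha$ is eventually at most $0.9T$. Suppose that for every large $k$ there is an index $k'$ with
$$|\ln(\phi(\tau_k)/\tau_{k'})|\le0.01.$$
Then $k'<k$. Also $k'$ increases strictly with $k$, since $\phi(\tau_{k+1})/\phi(\tau_k)\ge\sqrt{4/3}>e^{0.02}$. Thus $k-k'$ is eventually a positive constant $p$.

For $\alpha<1$ this contradicts $\phi(\tau_k)/\tau_k\to0$. For $\alpha=1$ it implies that the logarithms of the $k$-th and $(k-p)$-th ratios differ by at most $0.02<\ln(21/20)$. The ratios would then be eventually periodic, which is false.

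Hence there are infinitely many $k$ such that $T=t_k$ has $d(T_s)\ge0.009\,T_s$. By Lemma 4(a), inequality (11) and $\sqrt T=o(T_s)$, the numerator in (12) is at least $(0.0036-o(1))T_s$. This proves (a).

For (b), take $T=t_k$ with $k$ even. Summation by parts gives
$$\sum_{t=1}^Tt^\gamma(m_t-\mu)=T^\gamma(S(T)-\mu T)+\sum_{t=1}^{T-1}\big((t+1)^\gamma-t^\gamma\big)(\mu t-S(t)).$$
The first term is $O(T^{\gamma+1/2})$. For large $k$ we have $d(t)\ge T/20$ on $[0.81T,0.9T]$. By (11), the second term is therefore at least $(\kappa_\gamma-o(1))T^{\gamma+1}$ for some $\kappa_\gamma>0$. The weighted mean of $m$ exceeds $\mu$ by a positive constant, and Lemma 1 applies. ■

## 4. Safe Skipping in CFR Variants

### 4.1. Original CFR

The upper bound below is essentially the skipping bound of Li et al. (2019), stated for CFR. Theorem 1(a) shows that its term $T_s/T$ is necessary up to a constant factor.

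**Theorem 2** *CFR satisfies*
$$\epsilon(\bar\sigma^{T_s:T})\le\frac{|\mathcal I|L\sqrt{|A|}}{2\sqrt T}+\frac{LT_s}{T}.$$
*A schedule is safe for CFR if and only if $T_s/T\to0$.*

**Proof** Zinkevich et al. (2007) bound player $i$'s total regret by $|\mathcal I_i|L\sqrt{|A|T}$. So the first term bounds $\epsilon(\bar\sigma^{0:T})$. In realization plans, the full average is a mixture of the prefix average, with weight $T_s/T$, and the skipped average. Against any fixed opponent, the payoffs of the full and skipped averages therefore differ by at most $LT_s/T$. This proves the bound and sufficiency.

Conversely, suppose $T_s/T\to E\in(0,1]$ along a sequence of horizons. Every sufficiently large real number is a product of factors from $[4/3,7/5]$, because the intervals $[(4/3)^n,(7/5)^n]$ eventually overlap. A finite admissible sequence can thus be extended to pass through any sufficiently large prescribed number.

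If $E=1$, build an admissible sequence containing $0.8T$ for infinitely many of these horizons $T$. The next term is at least $16T/15$. For the game given by Lemma 4, these windows eventually lie in intervals of Lemma 4(b), so their exploitability is at least $1/5$.

If $E<1$, choose $\beta\in[4/3,7/5]$ such that $E$ is not an integer power of $\beta$, and choose $n$ with $\beta^{-n}<E$. Build an admissible sequence containing the consecutive terms $\beta^{-n}T,\dots,\beta^{-1}T,T$ for infinitely many of the horizons. Along them, $|S(T)|=\mu T+o(T)$ and $d(T_s)/T$ has a positive limit. By (11) and (12), the exploitability stays bounded away from zero. ■

Failure at a fixed fraction $E<1$ requires more than one equilibrium. Indeed, suppose the average realization plans $\bar w_T$ converge, as they must when the equilibrium plans are unique. Then $(T\bar w_T-T_s\bar w_{T_s})/(T-T_s)$ has the same limit.

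### 4.2. CFR+ and ICFR

Both methods replace $R^t$ by $Q^t=[Q^{t-1}+q^t]^+$, for which (1) still holds. ICFR works from the leaves upward and passes to the parent the value of the *updated* strategy. Thus $s^t(I,a)$ is the counterfactual value under $(\sigma_i^{t+1},\sigma_{-i}^t)$.

For CFR+, the next theorem is the known consequence of the reset rule (Tammelin et al., 2015). For ICFR it removes the error floor. We argue directly, because the regret proof of Li et al. (2019) credits a player with the value of her updated strategy, whereas we need the value of the strategy she played.

**Theorem 3** *ICFR and CFR+ with simultaneous updates satisfy*
$$\epsilon(\bar\sigma^{T_s:T})\le\frac{|\mathcal I|L\sqrt{|A|T}}{T-T_s}.$$
*Hence every schedule with $(T-T_s)/\sqrt T\to\infty$ is safe for them.*

**Proof** For ICFR, let $\Delta^t(I)=\langle\sigma^{t+1}(I),q^t(I)\rangle$ be the gain from the instant update. If $Q^t=0$, then $Q^{t-1}=0$ and $\Delta^t=0$. Otherwise
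$$\Delta^t\,\|Q^t\|_1=r_t^2-\langle Q^t,Q^{t-1}\rangle.$$
By (1) and the Cauchy–Schwarz inequality,
$$0\le\Delta^t\le\frac{r_t^2-r_{t-1}^2}{r_t}\le2(r_t-r_{t-1}). \tag{13}$$
(Nonnegativity is due to Burch et al., 2019. For quantitative lower bounds on the gain, see Dewasurendra & Jayawardhana, 2026, and Li & Huang, 2026.)

The value passed upward from $I$ is $s^t(I)=\langle\sigma^t(I),s^t(I,\cdot)\rangle+\Delta^t(I)$. For CFR+ this holds with $\Delta^t$ defined to be zero. For any strategy $\sigma_i$, the sum
$$\sum_{I\in\mathcal I_i}\pi_i^\sigma(I)\big(\langle\sigma_i(I),s^t(I,\cdot)\rangle-s^t(I)\big)$$
telescopes to $u_i(\sigma_i,\sigma^t_{-i})$ minus a quantity independent of $\sigma_i$. Subtracting the same identity for $\sigma_i^t$ gives
$$u_i(\sigma_i,\sigma^t_{-i})-u_i(\sigma^t)=\sum_{I\in\mathcal I_i}\Big[\pi_i^\sigma(I)\langle\sigma_i(I),q^t(I)\rangle+\big(\pi_i^{\sigma^t}(I)-\pi_i^\sigma(I)\big)\Delta^t(I)\Big].$$

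Sum over $T_s<t\le T$. Coordinatewise, $\sum_t q^t\le Q^T-Q^{T_s}\le Q^T$. By (13), information set $I$ contributes at most
$$\pi_i^\sigma(I)\,r_T+2\big(1-\pi_i^\sigma(I)\big)r_T\le2r_T\le2L\sqrt{|A|T}.$$
Adding the two players' regrets and dividing by $2(T-T_s)$ proves the bound. ■

## 5. Conclusion

We have shown that the error floor of the skipping mechanism can be removed for ICFR and is unavoidable for the original CFR. A skipping schedule is safe for CFR exactly when the skipped fraction tends to zero. One game with six information sets defeats all fixed fractions and all weights $t^\gamma$ with $\gamma>0$. The cause is negative regret of linear size, which lets CFR ignore a profitable action for a constant fraction of the run.

The parameter $\theta$ comes from an intersection of nested intervals and is not explicit, and the theorem does not say how common the failure is. We leave open whether it also occurs in a fixed matrix game or under alternating updates.
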